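# The Sharp Constant for Uniform Sparse Recovery in Bounded Orthonormal Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, including its leading constant, the number of random samples that guarantees uniform sparse recovery in every bounded orthonormal system. Consider $N$ orthonormal functions bounded by a fixed $K$, and let $s\to\infty$ with $s\le N^{1-c}$ for a fixed $c>0$. Then
$$(2+o(1))\,K^2s\,\big(\log_2(s)\ln(N/s)+\ln(\varepsilon^{-1})\big)$$
samples suffice for stable and robust recovery of all $s$-sparse vectors by $\ell_1$-minimization, with failure probability at most $\varepsilon$. The factor 2 cannot be lowered for any recovery method.

**Keywords.** compressive sensing, $\ell_1$-minimization, bounded orthonormal systems, null space property, sharp constants, empirical processes.

**AMS classification.** 15B52, 42A61, 60B20, 60E15, 90C25, 94A12, 94A20.

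## 1 Introduction

A function with a sparse expansion in a uniformly bounded orthonormal system can be reconstructed from few random samples. The main theorem of Rauhut's notes [18] makes this precise. A number of samples that is linear in the sparsity, up to four logarithmic factors, lets $\ell_1$-minimization recover all sparse expansions at once, stably and in the presence of noise.

Later work reduced the number of logarithms to three in general [4], and to two for unitary matrices whose entries have equal modulus [5]. The Walsh system shows that two are needed [2]. These upper bounds pass through the restricted isometry property, and their constants are unspecified or very large. They do not locate the actual threshold. Nor do they tell whether some system is substantially worse than the Walsh system, or whether $\ell_1$-minimization loses a constant factor against exhaustive search.

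We answer these questions for sparsities that grow up to any fixed power $N^{1-c}$ of the dimension. Our recovery condition holds for all bounded orthonormal systems, discrete or continuous. Both its main term and its dependence on the failure probability carry the optimal constant. Systems of Walsh type turn out to be asymptotically the worst ones, and no method has a better worst-case threshold than $\ell_1$-minimization.

The proof verifies the null space property directly. A vector that might violate it correlates with the average of every sizeable part of a certain set of basis functions. It therefore suffices to locate one such part inside a slightly larger set, which we call a container. The main work is to construct containers at the optimal cost.

Sections 2 and 3 state the results. Sections 4 and 5 develop the tools, and Sections 6 and 7 contain the proofs.

## 2 Recovery via ℓ₁-minimization

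### 2.1 Preliminaries and Notation

We write $[N]=\{1,\dots,N\}$ and $x_+=\max\{x,0\}$, and $\mathbb U_q$ denotes the set of $q$th roots of unity. For $\mathbf v\in\mathbb C^N$ and $T\subset[N]$, the vector $\mathbf v_T$ arises by setting the entries outside $T$ to zero. A vector is $s$-sparse if it has at most $s$ nonzero entries, and $\sigma_s(\mathbf x)_1$ is the $\ell_1$-distance from $\mathbf x$ to the $s$-sparse vectors.

Given $A\in\mathbb C^{m\times N}$, data $\mathbf y$ and a noise level $\eta\ge0$, we solve
$$\min_{\mathbf z\in\mathbb C^N}\|\mathbf z\|_1\quad\text{subject to}\quad\|A\mathbf z-\mathbf y\|_2\le\eta\sqrt m.\tag{2.1}$$

### 2.2 The Robust Null Space Property

The following is the only result from compressive sensing that we use without proof.

**Theorem 2.1** ([11, Theorem 4.22]). *Suppose that, for some $\theta\in(0,1)$ and $D>0$,*
$$\|\mathbf v_T\|_2\le\frac{\theta}{\sqrt s}\|\mathbf v_{T^c}\|_1+\frac D{\sqrt m}\|A\mathbf v\|_2\quad\text{for all }\mathbf v\in\mathbb C^N,\ |T|\le s.\tag{2.2}$$
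*If $\mathbf y=A\mathbf x+\mathbf e$ with $\|\mathbf e\|_2\le\eta\sqrt m$, then every solution $\mathbf x^\#$ of (2.1) satisfies*
$$\|\mathbf x-\mathbf x^\#\|_2\le c\,\frac{\sigma_s(\mathbf x)_1}{\sqrt s}+d\eta,\tag{2.3}$$
*where $c,d$ depend only on $\theta$ and $D$.*

## 3 Random Sampling in Bounded Orthonormal Systems

### 3.1 The Sampling Matrix

Let $(\mathcal D,\nu)$ be a probability space. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\nu)$. Let $\psi_1,\dots,\psi_N$ be complex-valued orthonormal functions with
$$\sup_{t\in\mathcal D}|\psi_j(t)|\le K,\qquad j\in[N].\tag{3.1}$$
The points $t_1,\dots,t_m$ are drawn independently from $\nu$, and the sampling matrix has entries $A_{\ell,j}=\psi_j(t_\ell)$.

### 3.2 Uniform Recovery

**Theorem 3.1.** *For every $\tau\in(0,1)$ there are constants $s_0,c,d$, depending only on $\tau$, with the following property. Let $A$ be the sampling matrix of an orthonormal system satisfying (3.1), let $\varepsilon\in(0,1)$, and assume*
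$$s\ge s_0,\qquad N/s\ge(K^2s)^\tau.\tag{3.2}$$
*If*
$$m\ge(2+\tau)K^2s\Big(\log_2(K^2s)\ln(N/s)+\ln(\varepsilon^{-1})\Big),\tag{3.3}$$
*then with probability at least $1-\varepsilon$ the estimate (2.3) holds simultaneously for all $\mathbf x\in\mathbb C^N$, all $\eta\ge0$ and all $\mathbf y=A\mathbf x+\mathbf e$ with $\|\mathbf e\|_2\le\eta\sqrt m$. In particular, every $s$-sparse vector is recovered exactly from noiseless samples.*

The next theorem shows that the constant is optimal.

**Theorem 3.2.** *For every $\tau\in(0,1)$ there is $s_0$ such that, for all $K\ge1$, $s$ and $N$ obeying (3.2), some orthonormal system satisfying (3.1) has the following property. If $0<\varepsilon\le1-\tau$ and*
$$m\le(2-\tau)K^2s\Big(\log_2(s)\ln(N/s)+\ln(\varepsilon^{-1})\Big),$$
*then with probability larger than $\varepsilon$ two distinct $s$-sparse vectors have the same samples.*

Together they give the exact asymptotics.

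**Corollary 3.3.** *Let $m^*$ be the least $m$ such that, for every system satisfying (3.1), $\ell_1$-minimization recovers all $s$-sparse vectors with probability at least $1-\varepsilon$. Let $s\to\infty$ with $s\le N^{1-c}$ for a fixed $c>0$, with $\ln K=o(\ln s)$ and with $\varepsilon\le1/2$. Then*
$$m^*=(2+o(1))K^2s\Big(\log_2(s)\ln(N/s)+\ln(\varepsilon^{-1})\Big).$$
*The same formula holds if arbitrary recovery methods are admitted.*

**Remark 3.4.** The constants $s_0,c,d$ produced by the proof are large. We do not treat the range $s=N^{1-o(1)}$, and we claim sharpness only when $\ln K=o(\ln s)$. Theorem 3.1 makes no assertion about restricted isometry constants, and particular systems may need fewer samples.

Uniform recovery from random Fourier samples goes back to Candès and Tao [6] and to Rudelson and Vershynin [19]. For general systems, [18, Theorem 4.4] gives (2.3) under the conditions
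$$m/\ln(m)\ge CK^2s\ln^2(s)\ln(N),\qquad m\ge DK^2s\ln(\varepsilon^{-1}).$$
Cheraghchi, Guruswami and Velingker [8] obtained the order $s\ln^3(s)\ln(N)$, for which Andersson and Strömberg [1] gave explicit constants, all above $10^4$. Bourgain [3] reached $s\ln(s)\ln^2(N)$, and Haviv and Regev [12] reached $s\ln^2(s)\ln(N)$. Brugiapaglia, Dirksen, Jung and Rauhut [4] proved the order $K^2s\ln^2(K^2s)\ln(N)$ for all bounded orthonormal systems.

The closest result is due to Burstein, Iosevich and Krause [5]. For unitary matrices with entries of equal modulus, they prove the restricted isometry property with $Cs\ln(2s)\ln(2eN/s)$ random rows, where $C$ is unspecified. Their theorem also covers $s$ close to $N$. Błasiok, Lopatto, Luh, Marcinek and Rao [2] had shown that this order, with a small constant, is necessary for the Walsh system. Theorem 3.1 extends the optimal order for recovery to all systems (3.1) in the range (3.2), and it closes the constant-factor gap. Theorem 3.2 is a refinement of the argument in [2].

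## 4 Tools from Probability Theory

Put $\phi_j=\psi_j/K$ and assume $N\ge3$. For nonempty $\Gamma\subset[N]$ and $h\ge1$ define
$$\mathcal C(\Gamma,h)=\Big\{\sum_{j\in\Gamma}z_j\phi_j:\ \|\mathbf z\|_1\le1,\ \|\mathbf z\|_\infty\le e^h/|\Gamma|\Big\}.$$
The set $\mathcal C=\mathcal C([N],\ln N)$ is the absolutely convex hull of the $\phi_j$. Its elements are bounded by 1.

### 4.1 A Lower Tail Inequality

**Lemma 4.1.** *Let $\mathcal Y$ be a set of nonnegative measurable functions that is compact in the supremum norm. Put $L=\min_{y\in\mathcal Y}\sum_\ell y(t_\ell)$ and $V=\sup_{y\in\mathcal Y}\int(e^{-y}-1+y)\,d\nu$. Then $\mathbb Ee^{-L}\le\exp(-\mathbb EL+mV)$.*

*Proof.* Let $\mathbb E_\ell$ denote integration in $t_\ell$ alone. Let $L_\ell$ be the minimum with the $\ell$th summand omitted, attained at $y^*$. Then $0\le L-L_\ell\le y^*(t_\ell)$. Since $\ln x\le x-1$ and $e^{-x}-1+x$ increases on $[0,\infty)$,
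$$\ln\mathbb E_\ell e^{-(L-\mathbb E_\ell L)}\le\mathbb E_\ell\big(e^{-(L-L_\ell)}-1+L-L_\ell\big)\le V.$$
The martingale differences of $L$ are $d_\ell=\mathbb E[L-\mathbb E_\ell L\mid t_1,\dots,t_\ell]$. Jensen's inequality gives $\mathbb E_\ell e^{-d_\ell}\le e^V$. Integrating successively in $t_m,\dots,t_1$ proves the claim. □

### 4.2 Approximation by Corrections

Fix the points $t_1,\dots,t_m$. A *correction* is a triple $(\ell,\omega,e)\in[m]\times\mathbb U_4\times(0,\infty)$. The next lemma is a version of the entropic descent of [5], whose update is the exponentiated gradient rule [14].

**Lemma 4.2.** *Given $\Gamma$, one can assign a function $g_T$ to each finite multiset $T$ of corrections so that the following holds. For $g\in\mathcal C(\Gamma,h)$, numbers $e_0,\dots,e_n>0$ and sets $W_0,\dots,W_n\subset[m]$, there are multisets $T_k$ on $W_k\times\mathbb U_4\times\{e_k\}$ with*
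$$|g-g_{T_0+\dots+T_k}|(t_\ell)\le e_k\quad(\ell\in W_k,\ 0\le k\le n),\qquad\sum_k|T_k|e_k^2\le96h.$$

*Proof.* Consider the atoms $\varphi=2\omega'\phi_j$, indexed by $(j,\omega')\in\Gamma\times\mathbb U_4$. Let $g_T$ be their mean under the probability vector
$$\pi_T(\varphi)\propto\exp\Big(\sum_{(\ell,\omega,e)\in T}\frac e8\operatorname{Re}\big(\bar\omega\varphi(t_\ell)\big)\Big).$$
The function $g=\sum z_j\phi_j$ is the mean under $\pi(j,\omega')=\frac12(\operatorname{Re}\overline{\omega'}z_j)_++c$, where $c\ge0$ makes the total mass 1. The relative entropy satisfies $\mathrm{KL}(\pi\|\pi_\emptyset)\le\ln(2e^h+1)\le3h$.

Process $k=0,\dots,n$ in order. As long as $|g-g_T|(t_\ell)>e_k$ for some $\ell\in W_k$, choose $\omega$ with $\operatorname{Re}\bar\omega(g-g_T)(t_\ell)\ge e_k/2$ and add $(\ell,\omega,e_k)$ to $T$. By Hoeffding's lemma, this changes $\mathrm{KL}(\pi\|\pi_T)$ by at most
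$$-\frac{e_k}8\cdot\frac{e_k}2+2\Big(\frac{e_k}8\Big)^2=-\frac{e_k^2}{32}.$$
Relative entropy is nonnegative, so the process ends and the stated bound holds. □

For $M\ge1$, $\beta\in(0,1]$ and functions $f,g$ we write
$$u=\min\{|g|,M|f|,\beta\}.\tag{4.1}$$
In the next estimate $f$ costs only one logarithm, because it has to be approximated only where $g$ is large.

**Lemma 4.3.** *Let $\zeta,p\in(0,1/4]$ and $r\in(0,1/2]$, and let $(\epsilon_\ell)$ be a Rademacher sequence. Then*
$$\mathbb E_\epsilon\sup_{f\in\mathcal C,\,g\in\mathcal C(\Gamma,h)}\sum_\ell\big(\epsilon_\ell u^2-\zeta u^2-p|g|^2\big)(t_\ell)\le\mathcal R,$$
*where $\mathcal R=C(\zeta)h\ln(1/r)+C(\zeta,p,M)\ln N+\zeta mr$.*

*Proof.* All functions are evaluated at the points $t_\ell$. Put $\lambda_k=2^{-k}$ and $e_k=\zeta\lambda_k/200$, and choose $n$ with $\lambda_n^2\le\zeta r/4$.

Apply Lemma 4.2 to $g$ on all of $[m]$. This gives multisets $T_k$ and approximants $g_k$. Apply it again to $f$, with accuracies $e_k/M$ on the sets $W_k=\{\ell:|g_k(t_\ell)|\ge\lambda_k/4\}$. This gives $T_k'$ and $f_k$. Define
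$$u_k=\min\{|g_k|,M|f_k|,\beta\},\qquad\chi_k(x)=\big(\min\{x^2,\lambda_k^2\}-\lambda_k^2/4\big)_+.$$

On $W_k$ we have $|u-u_k|\le e_k$. Both $\chi_k(u)$ and $\chi_k(u_k)$ vanish off $W_k$, and also where $u<\lambda_k/4$. As $\chi_k$ is $2\lambda_k$-Lipschitz, it follows that
$$\Big|u^2-\sum_k\chi_k(u_k)\Big|\le\lambda_n^2+\sum_k2\lambda_ke_k\mathbf 1_{\{u\ge\lambda_k/4\}}\le\lambda_n^2+\frac\zeta4u^2.$$
Hence
$$(\epsilon_\ell-\zeta)u^2\le\sum_k(\epsilon_\ell-\zeta/2)\chi_k(u_k)+\zeta r/2.\tag{4.2}$$

The function $u_k$ is determined by the record $(T_0,T_0',\dots,T_k,T_k')$. For multisets $T$ on $n'$ elements and $x\le1/2$, we have $\sum_Tx^{|T|}=(1-x)^{-n'}\le e^{2xn'}$. Take $x=\zeta^2r/64$ and $x'=\zeta p/1400$, and set
$$L_k=|T_k|\ln(1/x)+8xm+|T_k'|\ln(1/x')+8x'|W_k|.$$
Then the sum of $e^{-(L_0+\dots+L_k)}$ over all records is at most 1.

For a fixed vector $(c_\ell)\in[0,\lambda_k^2]^m$, the bound $\cosh x\le e^{x^2/2}$ gives
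$$\mathbb E\exp\Big(\zeta\lambda_k^{-2}\sum_\ell(\epsilon_\ell-\zeta/2)c_\ell\Big)\le1.$$
Summing over records and using Jensen's inequality, we obtain
$$\mathbb E\sup_{\text{records}}\Big[\sum_\ell(\epsilon_\ell-\zeta/2)\chi_k(u_k(t_\ell))-\frac{\lambda_k^2}\zeta(L_0+\dots+L_k)\Big]\le0.\tag{4.3}$$

Finally, $|g|\ge\lambda_k/8$ on $W_k$, so $\sum_k\lambda_k^2|W_k|\le86\sum_\ell|g(t_\ell)|^2$. By Lemma 4.2, the penalties in (4.3) add up to at most
$$\frac2\zeta\sum_k\lambda_k^2L_k\le\frac C{\zeta^3}\Big(h\ln\frac1x+M^2\ln(N)\ln\frac1{x'}\Big)+\frac{\zeta mr}2+p\sum_\ell|g(t_\ell)|^2.$$
Combining this with (4.2) and (4.3) proves the lemma. □

### 4.3 A Sampling Estimate

**Proposition 4.4.** *For $\delta\in(0,1)$ and $M\ge1$ there are constants $C_1(\delta)$ and $C_2(\delta,M)$ with the following property. Fix $\Gamma$, $h$, $\beta\in(0,1]$ and $r\in(0,1/2]$ such that*
$$mr\ge C_1(\delta)h\ln(1/r)+C_2(\delta,M)\ln N.\tag{4.4}$$
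*Then, with probability at least $1-\exp(-(1-\delta)mr/\beta^2)$,*
$$\frac1m\sum_\ell|f(t_\ell)|^2\ge\frac{\delta^2r}{8M^2}$$
*for every $f\in\mathcal C$ for which some $g\in\mathcal C(\Gamma,h)$ satisfies $\|g\|^2\le M^2r$ and $\|u\|^2\ge r$.*

*Proof.* After multiplying $f$ and $g$ by a common factor in $(0,1]$, it suffices to consider the compact family of pairs with $\|g\|^2\le M^2r$ and $\|u\|^2=r$. Let $U$ be the minimum of $\sum_\ell u(t_\ell)^2$ over this family.

Put $\zeta=\delta^2/112$ and $p=\zeta/M^2$. Choose $C_1,C_2$ so that (4.4) implies $\mathcal R\le2\zeta mr$. Define
$$Y=(1-\zeta)u^2-2p|g|^2,\qquad Y'=\zeta u^2+2p|g|^2.$$
Then $Y+Y'=u^2$ and $\int(Y-Y')\,d\nu\ge(1-6\zeta)r$. Introduce an independent sample $(t_\ell')$ and exchange $t_\ell$ with $t_\ell'$ at random. This gives
$$(1-6\zeta)mr-\mathbb EU\le\mathbb E\sup\sum_\ell\big[(Y-Y')(t_\ell')-(Y+Y')(t_\ell)\big]\le2\,\mathbb E\sup\sum_\ell(\epsilon_\ell Y-Y')(t_\ell).$$
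Moreover,
$$\epsilon_\ell Y-Y'\le(1-\zeta)\big(\epsilon_\ell u^2-\zeta u^2-p|g|^2\big)+2p\big(-\epsilon_\ell|g|^2-\zeta|g|^2-p|g|^2\big).$$
Lemma 4.3 applies to both brackets, to the second with $f=g$ and $\beta=1$. Therefore
$$\mathbb EU\ge(1-6\zeta)mr-4\mathcal R\ge(1-\delta^2/8)mr.$$

Now use Lemma 4.1 with $y=\theta u^2/\beta^2$ and $\theta=2/\delta$. Since $0\le y\le\theta$, convexity gives $V\le(e^{-\theta}-1+\theta)r/\beta^2$. By Markov's inequality,
$$\mathbb P\big(U\le\delta^2mr/8\big)\le\exp\Big(\frac{mr}{\beta^2}\big(\theta\delta^2/4+e^{-\theta}-1\big)\Big)\le\exp\Big(-(1-\delta)\frac{mr}{\beta^2}\Big).$$
The claim follows from $u\le M|f|$. □

## 5 Random Containers

In this section $(X,\mu)$ and $(Y,\nu)$ are arbitrary probability spaces. Let $\kappa:X\times Y\to[-1,1]$ be a measurable kernel whose integral operator between the two $L^2$-spaces has squared norm at most $\Delta\le1$. This assumption is symmetric in $X$ and $Y$. For $B\subset X$ of positive measure and a bounded probability density $\rho$ on $Y$, put
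$$k_B(y)=\frac1{\mu(B)}\int_B\kappa(x,y)\,d\mu(x),\qquad\hat\rho(x)=\int\kappa(x,y)\rho(y)\,d\nu(y).$$
Then $\int k_B\rho\,d\nu$ is the average of $\hat\rho$ over $B$, and
$$\int k_B^2\,d\nu\le\frac\Delta{\mu(B)},\qquad\mu(\hat\rho\ge\theta)\le\frac{\Delta\|\rho\|_\infty}{\theta^2}\quad(\theta>0).\tag{5.1}$$

We try to guess an unknown set $S\subset X$ by means of a random set. The law of each random set below depends on the kernel and on the stated parameters, but never on $S$. A *random dyadic number* takes each value $\theta\in\{1,\frac12,\frac14,\dots\}$ with probability $\theta/2$.

Fix $\delta\in(0,1/30]$ and $C_0\ge1$. In this section, the constants in $O(\cdot)$ and the meaning of "large" depend only on $\delta$ and $C_0$.

**Proposition 5.1.** *There is $\alpha=\alpha(\delta,C_0)\in(0,1)$ such that the following holds for large $a$. Let $a\le C_0b$, $\Delta=a^3e^{-a-b}$ and $0<\beta\le1-\delta$. Then there is a random set $\Gamma\subset X$ with the following property.*

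*Suppose that $\mu(S)\ge e^{-b}$, and that every $B\subset S$ with $\mu(B)\ge\alpha\mu(S)$ satisfies*
$$\lambda^2\nu(k_B\ge\lambda)\ge e^{-a}\quad\text{for some }\lambda\in\{\beta,2\beta,4\beta,\dots\}.\tag{5.2}$$
*Then*
$$\mathbb P\Big(\mu(\Gamma\cap S)\ge\alpha\mu(S),\ \mu(\Gamma)\le e^{a^{2/3}-b}\Big)\ge\exp\Big(-(1+25\delta)\frac{ab}{\beta^2\ln2}\Big).$$

### 5.1 Removing Strongly Biased Pieces

Let $\nu'$ be a probability measure on $Y$ and $\theta\in(0,1]$. Draw $n(\theta)=\lceil32\theta^{-2}\ln(16/\Delta)\rceil$ independent points $y_i$ from $\nu'$. Let $\Gamma(\nu',\theta)$ be the set of $x$ for which the average of the $\kappa(x,y_i)$ is at least $3\theta/4$.

**Lemma 5.2.** *Let $\rho$ be a density with $\rho\,d\nu\le D\,d\nu'$ and $\hat\rho\ge\theta$ on $B$. With probability at least $\frac12D^{-n(\theta)}$, the set $\Gamma=\Gamma(\nu',\theta)$ satisfies $\mu(\Gamma\cap B)\ge\mu(B)/2$ and $\mu(\Gamma)\le5\Delta\|\rho\|_\infty/\theta^2$.*

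*Proof.* First draw the points from $\rho\,d\nu$. By Hoeffding's inequality, the average at a given $x$ differs from $\hat\rho(x)$ by more than $\theta/4$ with probability at most $\Delta/8$. Hence, with probability at least $1/2$, the set of such $x$ has measure at most $\Delta$ and covers at most half of $B$. Both conclusions then follow, the second from (5.1). Passing to $\nu'$ reduces the probability by a factor of at most $D^{n(\theta)}$. □

A *$(\lambda_0,Z)$-test* is a pair $(\rho,\lambda)$ consisting of a density and a number with $\lambda_0\le\lambda\le1$ and $\|\rho\|_\infty\le Z\lambda^2$. It *detects* $B$ if $\int k_B\rho\,d\nu\ge\lambda$.

**Lemma 5.3.** *There are an absolute constant $C$ and a random set $\Gamma_*$, whose law depends only on $\kappa$ and $\Delta$, with the following property. For every $S$ of positive measure and all $\lambda_0>0$, $Z\ge2$ and $Q\ge1$, one of two alternatives holds.*

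*(i) With probability at least $\exp\big(-C\ln(16/\Delta)\ln(Z)/(Q\lambda_0)^2\big)$, we have $\mu(\Gamma_*\cap S)\ge\mu(S)/4$ and $\mu(\Gamma_*)\le5\Delta Z$.*

*(ii) There is $B\subset S$ with $\mu(B)\ge\mu(S)/2$ such that every $(\lambda_0,Z)$-test $(\rho,\lambda)$ detecting $B$ satisfies*
$$\mu\big(B\cap\{\hat\rho\ge\lambda/2\}\big)\ge(16Q)^{-2}\mu(S).$$

*Proof.* Choose an integer $l\ge1$ with probability $2^{-l}$. Let $\Gamma_*$ be the union of $l$ independent sets $\Gamma(\nu,\theta_i)$ with independent random dyadic $\theta_i$.

Remove disjoint pieces $B_i$ from $S$ for as long as possible, subject to the following rule. There must be a test $(\rho_i,\lambda_i)$ and a dyadic $\theta_i$ with
$$\hat\rho_i\ge\theta_i\text{ on }B_i,\qquad\mu(B_i)\ge(Q\lambda_i/\theta_i)^2\mu(S).$$
The process ends after finitely many steps, and $\sum_i(\lambda_i/\theta_i)^2\le Q^{-2}$.

Suppose at least half of $S$ is removed. With probability at least $\prod_i\frac{\theta_i}8Z^{-n(\theta_i)}$, the parameters of $\Gamma_*$ match those of the pieces and Lemma 5.2 succeeds for each piece. Since $\sum_i\theta_i^{-2}\le(Q\lambda_0)^{-2}$, this gives (i).

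Otherwise let $B$ be the remainder. For every test and every $\theta>0$, the stopping rule gives $\mu(B\cap\{\hat\rho\ge\theta\})\le(2Q\lambda/\theta)^2\mu(S)$. Let the test detect $B$, and put $p=\mu(B\cap\{\hat\rho\ge\lambda/2\})/\mu(S)$. Then
$$\frac\lambda4\le\frac1{\mu(S)}\int_B(\hat\rho-\lambda/2)_+\,d\mu\le\int_0^\infty\min\{p,(2Q\lambda/\theta)^2\}\,d\theta=4Q\lambda\sqrt p,$$
which is (ii). □

### 5.2 Two Rounds of Guessing

We say that $B$ has a *$(\beta,a,Z)$-peak* if, for some $\lambda\in\{\beta,2\beta,\dots\}$,
$$P:=\int_{\{k_B\ge\lambda\}}k_B\,d\nu\ge\max\Big\{\lambda e^{-a},\frac1{Z\lambda}\Big\}.\tag{5.3}$$
Throughout this subsection $a$ is large and
$$a\le b,\qquad\ln(1/\Delta)\le2b,\qquad1\le Z\le e^{2C_0a},\qquad0<\beta\le1-\delta.\tag{5.4}$$

Put $\gamma_1=2\beta/(1+\beta^2)$ and $\gamma_2=\beta$. For a random sign $\xi$ with mean $\gamma_i$ define
$$H_i=\mathbb E\ln(1+\beta\xi),\qquad J_i=\mathbb E\ln\frac{1+\gamma_i\xi}{1+\beta\xi},\qquad n_i=\Big\lceil\frac{(1+5\delta)a}{H_i}\Big\rceil.$$
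Clearly $J_2=0$. Lemma 8.1 in the Appendix shows that $\beta^2/2\le H_i\le\ln2$, that $0\le J_1\le H_1$, and that
$$\frac1{H_1}\Big(1+\frac{J_1}{H_2}\Big)\le\frac1{\beta^2\ln2}.\tag{5.5}$$
This inequality is the source of the binary logarithm in (3.3).

**Lemma 5.4.** *There is $\alpha_1=\alpha_1(\delta,C_0)\in(0,1/4]$ with the following property. For $i\in\{1,2\}$ and $X_0\subset X$ of positive measure, there is a random set $\Gamma$, whose law does not depend on $Z$, such that the following holds.*

*Let $S\subset X_0$ satisfy $2\Delta Z\le e^a\mu(S)$, and let every $B\subset S$ with $\mu(B)\ge\mu(S)/2$ have a $(\beta,a,Z)$-peak. Then, with probability at least*
$$\Big(\frac{\mu(S)}{2\mu(X_0)}\Big)^{n_i}e^{-\delta ab/\beta^2},$$
*we have $\mu(\Gamma\cap S)\ge\alpha_1\mu(S)$ and $\mu(\Gamma)\le\Delta Z\exp(n_iJ_i+O(\sqrt a))$.*

*Proof.* We omit the index $i$.

*Step 1: binomial estimates.* Let $\pi(z)$ be the probability that the average $\bar\xi$ of $n$ independent signs with mean $z$ is at least $\gamma-2/\sqrt n$. This function is increasing. Note that
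$$\ln(1+z\xi)=\tfrac12\ln(1-z^2)+\xi\operatorname{artanh}z,\qquad\operatorname{artanh}\gamma\le2\operatorname{artanh}\beta\le2\beta/\delta,$$
and that $\beta\sqrt n=O(\sqrt a)$.

For signs with mean $\gamma$, the event $|\bar\xi-\gamma|\le2/\sqrt n$ has probability at least $3/4$. A change of measure on this event gives
$$\pi(\beta)\ge\exp(-nJ-O(\sqrt a)).\tag{5.6}$$
On the event $\bar\xi\ge\gamma-2/\sqrt n$, the log-likelihood ratio of mean $\beta$ against mean $\delta\beta$ is at least
$$n(H-\delta\beta\gamma)-O(\sqrt a)\ge(1-4\delta)nH-O(\sqrt a).$$
Since $(1-4\delta)(1+5\delta)>1$, we obtain for large $a$
$$\pi(\delta\beta)\le e^{-a}\pi(\beta)/8.\tag{5.7}$$

*Step 2: the random set.* With probability $1/2$ take $\Gamma=\Gamma_*$. Otherwise choose $\lambda$ so that $\beta/\lambda$ is a random dyadic number, and draw $x_1,\dots,x_n$ independently from $\mu$ conditioned on $X_0$. Let $G(y)$ be the probability that independent signs with means $\beta\kappa(x_l,y)/\lambda$, $l\in[n]$, have average at least $\gamma-2/\sqrt n$. Put $\rho=G/\int G\,d\nu$, or $\rho=1$ if the integral vanishes. Take $\Gamma=\{\hat\rho\ge\theta\}$ with another random dyadic $\theta$.

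*Step 3: success probability.* Apply Lemma 5.3 with $\lambda_0=\delta\beta$ and with $Z'=4Z/(\delta\pi(\beta))$ in place of $Z$. By (5.6),
$$Z'\le Z\exp(nJ+O(\sqrt a))\le e^{O(a)}.$$
We can therefore choose $Q=Q(\delta,C_0)$ so that the probability in (i) is at least $2e^{-\delta ab/\beta^2}$. Put $\alpha_1=(16Q)^{-2}$. In case (i) we are done.

In case (ii), let $B$ be the set given there. Condition on the second choice in Step 2, on $\lambda$ being a level as in (5.3), and on $x_1,\dots,x_n\in B$. These events have probability at least $\frac\beta4(\mu(B)/\mu(X_0))^n$. Conditionally,
$$\mathbb EG(y)=\pi\big(\beta k_B(y)/\lambda\big).$$
By (5.3) we have $\lambda\le e^aP$ and $P^2\ge e^{-a}/Z$. By (5.1) we also have $\int|k_B|\,d\nu\le(e^a/Z)^{1/2}\le e^aP$. Separating the regions $k_B\ge\lambda$ and $k_B<\delta\lambda$ and using (5.7), we find
$$\mathbb E\int(k_B-\delta\lambda)G\,d\nu\ge(1-\delta)P\pi(\beta)-2e^aP\pi(\delta\beta)\ge\frac{P\pi(\beta)}2.$$

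The integral on the left is at most 1. It is therefore at least $P\pi(\beta)/4$ with probability at least $P\pi(\beta)/4\ge e^{-O(a)}$. On that event, $\lambda'=\int k_B\rho\,d\nu$ satisfies $\lambda'\ge\delta\lambda$ and
$$\lambda'\int G\,d\nu\ge\frac{\pi(\beta)}{4Z\lambda}\ge\frac1{Z'\lambda'}.$$
Since $G\le1$, the pair $(\rho,\lambda')$ is a $(\delta\beta,Z')$-test that detects $B$.

With probability at least $\delta\beta/8$ we have $\theta\in(\lambda'/4,\lambda'/2]$. Then $\mu(\Gamma\cap S)\ge\alpha_1\mu(S)$ by (ii), and $\mu(\Gamma)\le16\Delta Z'$ by (5.1). The total probability is at least $\beta^2e^{-O(a)}(\mu(B)/\mu(X_0))^n$, which suffices for large $a$. □

**Lemma 5.5.** *There is a random set $\Gamma$, whose law does not depend on $Z$, with the following property. Suppose that $\mu(S)\ge e^{-b}$ and $\Delta Z\le e^{\sqrt a}\mu(S)$, and that every $B\subset S$ with $\mu(B)\ge\alpha_1^2\mu(S)$ has a $(\beta,a,Z)$-peak. Then*
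$$\mathbb P\Big(\mu(\Gamma\cap S)\ge\alpha_1^2\mu(S),\ \mu(\Gamma)\le e^{O(\sqrt a)}\Delta Z\Big)\ge\exp\Big(-(1+17\delta)\frac{ab}{\beta^2\ln2}\Big).$$

*Proof.* Draw $\Gamma_1$ from Lemma 5.4 with $i=1$ and $X_0=X$. Then draw $\Gamma$ with $i=2$ and $X_0=\Gamma_1$, taking $\Gamma=\emptyset$ if $\Gamma_1$ is null.

If the first round succeeds, then $S_1=S\cap\Gamma_1$ satisfies the hypotheses of the second, and $\ln(\mu(\Gamma_1)/\mu(S_1))\le n_1J_1+O(\sqrt a)$. The negative logarithm of the probability that both rounds succeed is thus at most
$$n_1(b+1)+n_2\big(n_1J_1+O(\sqrt a)\big)+\frac{2\delta ab}{\beta^2}\le(1+6\delta)^2\frac{ab}{H_1}\Big(1+\frac{J_1}{H_2}\Big)+\frac{3\delta ab}{\beta^2}.$$
Here we used $n_i\le(1+6\delta)a/H_i$ and $a\le b$. Inequality (5.5) gives the stated probability, and $J_2=0$ gives the size bound. □

### 5.3 Proof of Proposition 5.1

Condition (5.2) implies that $B$ has a $(\beta,a,e^a)$-peak. If $a\le b$, the proposition therefore follows from Lemma 5.5 with $Z=e^a$ and any $\alpha\le\alpha_1^2$.

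Now let $b<a\le C_0b$. In this case we first guess a subset of $Y$. Put
$$a'=b+\ln(4/\delta),\qquad b'=a+\ln(4/\delta),\qquad\beta'=(1-\delta)\beta.$$
Let $W\subset Y$ be the random set of Lemma 5.5 for the transposed kernel and these parameters. With probability $1/2$ take $\Gamma=\Gamma_*$. Otherwise take $\Gamma=\Gamma(\nu(\cdot\,|W),\theta)$ with a random dyadic $\theta$, or $\Gamma=\emptyset$ if $W$ is null.

Apply Lemma 5.3 with $\lambda_0=\beta$ and $Z=e^a/\alpha_1^2$. Choose $Q=Q(C_0)$ so that the probability in (i) is at least $2e^{-ab/\beta^2}$, and put $\alpha=\min\{\alpha_1^2,(16Q)^{-2}/2\}$. In case (i) we are done.

In case (ii), take $\lambda$ as in (5.2) for the set $B$, and let $E=\{k_B\ge\lambda\}$. Then $\nu(E)\ge e^{-a}/\lambda^2$. For any $E'\subset E$ of positive measure, the average $k_{E'}(x)$ of $\kappa(x,\cdot)$ over $E'$ has mean at least $\lambda$ on $B$. Hence
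$$\int_{\{k_{E'}\ge(1-\delta)\lambda\}}k_{E'}\,d\mu\ge\delta\lambda\mu(B)\ge2\lambda e^{-a'}.$$
So $E'$ has a $(\beta',a',Z')$-peak with $Z'=e^{a'}/\lambda^2$. Since $\lambda^2\ge e^{-a}$, the primed parameters satisfy (5.4). Moreover,
$$\Delta Z'\le(4/\delta)a^3\nu(E)\le e^{\sqrt{a'}}\nu(E).$$
Lemma 5.5 now applies to $E$. With probability at least $\exp(-(1+22\delta)ab/(\beta^2\ln2))$, the set $E'=E\cap W$ satisfies
$$\nu(E')\ge\alpha_1^2\nu(E),\qquad\nu(W)\le e^{O(\sqrt a)}\nu(E').$$

In that event put $\rho=\mathbf 1_{E'}/\nu(E')$. Then $(\rho,\lambda)$ is a $(\beta,Z)$-test detecting $B$. By (ii), $B'=B\cap\{\hat\rho\ge\lambda/2\}$ has measure at least $2\alpha\mu(S)$.

Apply Lemma 5.2 to $B'$, with $D=e^{O(\sqrt a)}$ and the dyadic $\theta\in(\lambda/4,\lambda/2]$. With conditional probability at least $\exp(-O(a^{3/2})/\beta^2)$, we obtain $\mu(\Gamma\cap S)\ge\alpha\mu(S)$ and $\mu(\Gamma)\le80\Delta Z$. For large $a$ this proves the proposition. □

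## 6 Proof of the Uniform Recovery Result

### 6.1 Start of Proof

Write $\bar s=K^2s$ and $\Lambda=\log_2(\bar s)\ln(N/s)$. By (3.2),
$$\ln\bar s\le\tau^{-1}\ln(N/s),\qquad\ln N\le2\tau^{-1}\ln(N/s).\tag{6.1}$$
Fix $\delta=\tau/200$, an integer $q$ with $\cos(\pi/q)\ge1-\delta$, and
$$\alpha=\alpha(\delta,2/\tau),\qquad D=\max\{2,\,2C_1(1/2)/\tau\},\qquad r_0=\frac{1-12\delta}{2\bar s}\ge\frac1{4\bar s}.$$
Here $\alpha$ comes from Proposition 5.1 and $C_1$ from Proposition 4.4. Below we choose $M=M(\tau)$, and last of all $s_0$.

Call $\mathbf v\in\mathbb C^N$ *critical* if
$$\|\mathbf v\|_2=1,\qquad\|\mathbf v\|_1\le(2+\delta)\sqrt s\,\|\mathbf v_T\|_2\quad\text{for some }|T|\le s.$$
We will show that, with probability at least $1-\varepsilon$,
$$\frac1m\|A\mathbf v\|_2^2\ge\frac{\delta^2}{4M^2}\quad\text{for all critical }\mathbf v.\tag{6.2}$$
A unit vector with $\sqrt s\|\mathbf v_T\|_2>\|\mathbf v_{T^c}\|_1/(1+\delta)$ is critical. Thus (6.2) implies (2.2), with constants $1/(1+\delta)$ and $2M/\delta$, and Theorem 3.1 follows from Theorem 2.1.

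For a critical vector put $F=\sum_jv_j\psi_j$ and $f=F/(3\sqrt{\bar s})$. Then $\|F\|=1$ and $f\in\mathcal C$.

### 6.2 The Crucial Lemma

Given phases $\omega_j\in\mathbb U_q$, write $g_B=|B|^{-1}\sum_{j\in B}\omega_j\phi_j$. Then $\|g_B\|^2=1/(K^2|B|)$.

**Lemma 6.1.** *There is $M=M(\tau)\ge1$ such that, for large $s$, every critical vector satisfies one of the following.*

*(a) Some $g\in\mathcal C$ has $\|g\|^2\le M^2/(4\bar s)$ and $\|\min\{|g|,M|f|\}\|^2\ge D/\bar s$.*

*(b) There are $S\subset[N]$, phases $\omega_j\in\mathbb U_q$, and $\beta\in\{(1-\delta)^l:l=0,1,\dots\}$ with $\beta\ge1/(3\sqrt{\bar s})$, such that every $B\subset S$ with $|B|\ge\alpha|S|$ satisfies $|B|\ge4s/M^2$ and*
$$\|\min\{|g_B|,M|f|,\beta\}\|^2\ge r_0,\tag{6.3}$$
$$\big\|\big(|g_B|-(1-\delta)\beta\big)_+\big\|^2\ge\frac{\delta^2}{4\bar s}.\tag{6.4}$$

*Proof.* We repeatedly use the elementary estimate
$$|\langle g-\tilde g,w\rangle|\le\|g\|^2/t,\qquad\text{where }\tilde g=g\mathbf 1_{\{|g|\le t|w|\}}.\tag{6.5}$$

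*Step 1: the largest coefficients.* Put $c_0=\delta/(8D)$. Let $S_0$ index the $\lceil c_0s\rceil\le2c_0s$ entries of $\mathbf v$ of largest modulus.

Suppose first that $\|\mathbf v_{S_0}\|_2^2>\delta$. The function
$$g=\frac{\sum_{j\in S_0}v_j\phi_j}{\sqrt{|S_0|}\,\|\mathbf v_{S_0}\|_2}\in\mathcal C$$
satisfies $\|g\|^2=1/(K^2|S_0|)$ and $\langle g,F\rangle\ge\sqrt\delta\|g\|$. Apply (6.5) with $w=F$ and $t=2\|g\|/\sqrt\delta$. We get $\|\tilde g\|^2\ge\delta\|g\|^2/4\ge D/\bar s$ and $|\tilde g|\le6(\delta c_0)^{-1/2}|f|$. So (a) holds.

Otherwise put $x=\min_{j\in S_0}|v_j|$. Then
$$1-\delta\le\|\mathbf v_{S_0^c}\|_2^2\le x\|\mathbf v\|_1\le(2+\delta)\sqrt{sx^2(\delta+sx^2)}\le(2+\delta)(sx^2+\delta/2).$$
Hence $x\ge(1-2\delta)/\sqrt{2s}$. This is where the factor 2 in (3.3) arises. We can now choose phases such that
$$\operatorname{Re}\langle\omega_j\phi_j,F\rangle\ge\Theta_0:=\frac{1-3\delta}{\sqrt{2\bar s}}\ge\frac1{2\sqrt{\bar s}},\qquad j\in S_0.$$

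*Step 2: increasing the correlation.* Put $\zeta=\delta^2/10$ and $\Theta_k=(1+\zeta)^k\Theta_0$. At stage $k$ we have a set $S_k\subset S_0$ and a function $w_k$ with
$$|S_k|\ge c_ks,\quad\|w_k\|=1,\quad|w_k|\le M_k|F|,\quad\operatorname{Re}\langle\omega_j\phi_j,w_k\rangle\ge\Theta_k\ \ (j\in S_k).$$
The numbers $c_k,M_k$ depend only on $k$ and $\tau$. We start with $w_0=F$ and $M_0=1$.

Put $R_k=4/(\alpha c_k\zeta)$. For $B\subset S_k$ with $|B|\ge\alpha|S_k|$ let
$$\tilde g_B=g_B\mathbf 1_{\{|g_B|\le R_k\Theta_k|w_k|\}}.$$
Since $\|g_B\|^2\le4\Theta_k^2/(\alpha c_k)$, estimate (6.5) gives
$$\operatorname{Re}\langle\tilde g_B,w_k\rangle\ge(1-\zeta)\Theta_k.\tag{6.6}$$
We stop if $\Theta_k^2\ge4D/\bar s$, or if $\|\tilde g_B\|<(1+2\zeta)\Theta_k$ for all these $B$.

If we do not stop, take $B$ with $\|\tilde g_B\|\ge(1+2\zeta)\Theta_k$. Put $w_{k+1}=\tilde g_B/\|\tilde g_B\|$ and $M_{k+1}=R_kM_k$. The numbers $\operatorname{Re}\langle\omega_j\phi_j,w_{k+1}\rangle$ have average $\|\tilde g_B\|$ on $B$. Let $S_{k+1}$ consist of those $j\in B$ for which this number is at least $\Theta_{k+1}$. By the inequalities of Cauchy–Schwarz and Bessel,
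$$\zeta\Theta_k|B|\le\sum_{j\in S_{k+1}}|\langle\phi_j,w_{k+1}\rangle|\le\sqrt{|S_{k+1}|}/K.$$
So we may take $c_{k+1}=(\zeta\alpha c_k)^2/4$.

*Step 3: the final stage.* The process stops after a number of stages bounded in terms of $\tau$. For a suitable $M=M(\tau)$, all admissible $B$ at the final stage therefore satisfy $|B|\ge4s/M^2$ and $|\tilde g_B|\le\min\{|g_B|,M|f|\}$. We drop the index $k$.

If $\Theta^2\ge4D/\bar s$, then (6.6) gives (a) with $g=g_S$. Otherwise, for all admissible $B$,
$$\|\tilde g_B-\Theta w\|^2\le\big((1+2\zeta)^2-2(1-\zeta)+1\big)\Theta^2\le\delta^2\Theta^2.\tag{6.7}$$

Let $\beta$ be the smallest number of the form $(1-\delta)^l$ with $\|(\Theta|w|-\beta)_+\|\le2\delta\Theta$. The value 1 qualifies by (6.7). Every qualifying value is at least $(1-2\delta)\Theta\ge1/(3\sqrt{\bar s})$, so $\beta$ exists. From (6.7) and the minimality of $\beta$ we obtain
$$\|\min\{|\tilde g_B|,\beta\}\|\ge(1-3\delta)\Theta,\qquad\|(|\tilde g_B|-(1-\delta)\beta)_+\|\ge\delta\Theta.$$
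These imply (6.3) and (6.4). □

### 6.3 Completing the Proof of Theorem 3.1

*Vectors of type (a).* Apply Proposition 4.4 with $1/2$ in place of $\delta$, and with $\Gamma=[N]$, $h=\ln N$, $\beta=1$ and $r=D/\bar s$. Since $mr\ge2D\Lambda$, condition (4.4) follows for large $s$ from (6.1) and the choice of $D$. The failure probability is at most $e^{-m/\bar s}\le\varepsilon/2$. As $\|A\mathbf v\|_2^2=9\bar s\sum_\ell|f(t_\ell)|^2$, this proves (6.2) for all vectors of type (a).

*Containers for type (b).* Let $X=[N]\times\mathbb U_q$ carry the uniform measure $\mu$. Let $Y=\mathcal D\times\mathbb U_q$ carry the product $\tilde\nu$ of $\nu$ and the uniform measure. Define
$$\kappa\big((j,\omega),(t,\omega')\big)=\operatorname{Re}\big(\overline{\omega'}\omega\phi_j(t)\big).$$
The integral operator maps a real function $\chi$ on $X$ to $\operatorname{Re}(\overline{\omega'}\sum_jz_j\phi_j)$, where $z_j=(qN)^{-1}\sum_\omega\omega\chi(j,\omega)$. Since $\|\mathbf z\|_2^2\le N^{-1}\int\chi^2d\mu$, its squared norm is at most $1/(K^2N)$. Put
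$$a=\ln\bar s+2\ln\ln\bar s,\qquad b=\ln(N/s)+\ln\ln\bar s.$$
Then $1/(K^2N)\le a^3e^{-a-b}$ and $a\le2b/\tau$. Moreover $ab/\ln2=(1+o(1))\Lambda$ as $s\to\infty$, uniformly under (3.2).

For each $\beta=(1-\delta)^l$, take the random set of Proposition 5.1 with parameter $\beta'=(1-\delta)^2\beta$, independently of the sampling points. Let $\Gamma_\beta$ be its projection to $[N]$.

Let $S$, $(\omega_j)$ and $\beta$ be as in (b), and identify $S$ with $\{(j,\omega_j):j\in S\}\subset X$. For large $s$ we have $\mu(S)\ge e^{-b}$. To check (5.2), let $B$ be as in (b). At most $\ln\bar s$ of the levels $\lambda_k=2^k(1-\delta)\beta$, $k\ge0$, lie in $(0,1]$. By (6.4), one of them satisfies
$$\lambda_k^2\,\nu(|g_B|\ge\lambda_k)\ge\frac{\delta^2}{16\bar s\ln\bar s}.$$
For each $t$, some phase $\omega'$ gives $k_B(t,\omega')\ge(1-\delta)|g_B(t)|$. Hence $\lambda=2^k\beta'$ satisfies $\lambda^2\tilde\nu(k_B\ge\lambda)\ge e^{-a}$ for large $s$.

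Proposition 5.1 therefore applies. With probability at least
$$p_\beta=\exp\big(-(1+30\delta)\Lambda/\beta^2\big),$$
the set $B=\Gamma_\beta\cap S$ satisfies $|B|\ge\alpha|S|$, and $|\Gamma_\beta|\le qs\,e^{a^{2/3}}$. In that event
$$g_B\in\mathcal C(\Gamma_\beta,h)\ \text{ with }h=2a^{2/3},\qquad\|g_B\|^2\le M^2r_0,\qquad\text{and (6.3) holds.}\tag{6.8}$$

*The union bound.* Given the sampling points, call a nonempty $\Gamma\subset[N]$ *bad for $\beta$* if the conclusion of Proposition 4.4 fails for the parameters $\delta,M,\Gamma,h,\beta,r_0$. Condition (4.4) holds for large $s$, because $mr_0\ge\Lambda/2$ while its right side is $o(\Lambda)$ by (6.1). So each fixed $\Gamma$ is bad with probability at most $\exp(-(1-\delta)mr_0/\beta^2)$.

By (3.3) and the choice of $\delta$,
$$(1-\delta)mr_0-(1+30\delta)\Lambda\ge E:=\ln(\varepsilon^{-1})+\tau\Lambda/4.$$
Markov's inequality now shows that
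$$\mathbb P\big(\Gamma_\beta\text{ is bad for }\beta\mid t_1,\dots,t_m\big)<p_\beta\quad\text{for all }\beta,\tag{6.9}$$
except on a set of samples of probability at most
$$\sum_{l\ge0}\exp\big(-(1-\delta)^{-2l}E\big)\le\frac{e^{-E}}{1-e^{-2\delta E}}\le\frac\varepsilon2.$$

Fix a sample satisfying (6.9), and then any critical vector of type (b). The event (6.8) has probability at least $p_\beta$. Hence some realization of $\Gamma_\beta$ satisfies (6.8) and is not bad. It follows that
$$\frac1m\|A\mathbf v\|_2^2\ge9\bar s\,\frac{\delta^2r_0}{8M^2}\ge\frac{\delta^2}{4M^2}.$$
This proves (6.2), and with it Theorem 3.1. □

### 6.4 Notes

Proving recovery through lower bounds alone, without the restricted isometry property, is the approach of [9, 16]. The use of one entropy budget across all amplitude levels, on which Lemmas 4.2 and 4.3 rest, is due to [5]. Symmetrization with a negative quadratic term is taken from [17]. Lemma 4.1 is an elementary relative of the inequalities in [15, 20], and Lemma 5.2 is a form of Maurey's empirical method.

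Describing a large spectrum by a few of its elements is the theme of Chang's lemma [7]. Placing the first-round threshold $\gamma_1$ above the mean $\beta$ is borrowed from the detection of sparse mixtures [10, 13]. It is needed here: a single round with threshold $\beta$ would cost $ab/H_2\approx2ab/\beta^2$ for small $\beta$, which is too large by the factor $2\ln2$.

## 7 Proof of the Lower Bound

We follow the second moment method of [2]. An additional cyclic factor lets us treat every $s$. Throughout, $o(1)$ refers to $s\to\infty$ with $\tau$ fixed.

*The system.* Put
$$k=\lfloor\log_2(\tau s/4)\rfloor,\qquad l=\lfloor2s/2^k\rfloor,\qquad d=\lfloor\log_2(N/(l2^k))\rfloor.$$
Then $(2-\tau/4)s\le l2^k\le2s$. By (3.2), both $k$ and $d$ tend to infinity, and $k=O(d)$.

Let $G=\mathbb Z_l\times\mathbb F_2^d\times\mathbb F_2^k\times\mathbb F_2$. Choose $N$ characters of $G$, including all those that are trivial on the last factor. Let $\mathcal D=G\cup\{*\}$, where $G$ carries the uniform measure of total mass $K^{-2}$. Multiply the characters by $K$ and extend them by zero to $*$. This is an orthonormal system satisfying (3.1).

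For a linear map $L:\mathbb F_2^d\to\mathbb F_2^k$, the subgroup $H_L=\{(0,y,Ly,z)\}$ has index $l2^k$. Its indicator is therefore a combination of at most $2s$ functions of the system. If the sample misses $H_L$, then $\ker A$ contains a nonzero $2s$-sparse vector, and two distinct $s$-sparse vectors have the same samples. The measure $p_0=1/(K^2l2^k)$ of $H_L$ satisfies
$$(2-\tau)K^2s\,p_0\le1-3\tau/8.\tag{7.1}$$

*The first sampling points.* We claim that the first $m_1=\lceil(2-\tau)K^2s\log_2(s)\ln(N/s)\rceil$ points miss some $H_L$ with probability $1-o(1)$.

Put $\gamma=1-\tau/4$ and $p=2^{-k}$. Let $m'$ count those of the $m_1$ points that lie in $G$ and have first coordinate zero. By (7.1) and Chebyshev's inequality, $m'\le\gamma(2^k-1)kd\ln2$ with probability $1-o(1)$. Condition on such a value of $m'$.

Each $H_L$ is missed with probability $(1-p)^{m'}$. If $L-L'$ has rank $j$, the probability of missing both $H_L$ and $H_{L'}$, divided by $(1-p)^{2m'}$, equals
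$$R_j=\Big(1+\frac{p(2^{-j}-p)}{(1-p)^2}\Big)^{m'}\le2^{\gamma kd2^{-j}}.$$
We have $R_k=1$, and $R_j\le2^{1/d}$ for $j\ge\log_2(kd^2)$.

The space $\mathbb F_2^k$ has at most $4\cdot2^{j(k-j)}$ subspaces of dimension $j$. So the proportion of maps of rank $j$ is at most $4\cdot2^{-(k-j)(d-j)}$. For $j<\min\{k,\log_2(kd^2)\}$ we have $k2^{-j}\le k-j$ and $j\le\tau d/8$. Consequently
$$2^{-(k-j)(d-j)}R_j\le2^{-(k-j)(d-j-\gamma d)}\le2^{-\tau d/8}.$$
The number $U$ of missed subgroups thus satisfies
$$\frac{\mathbb EU^2}{(\mathbb EU)^2}\le2^{1/d}+4k2^{-\tau d/8}=1+o(1),$$
which proves the claim.

*The remaining points.* There are at most $(2-\tau)K^2s\ln(\varepsilon^{-1})$ further points. By (7.1), for large $s$ they miss the same subgroup with probability at least $\varepsilon^{1-\tau/4}$. Since $\varepsilon\le1-\tau$, we have $(1-o(1))\varepsilon^{1-\tau/4}>\varepsilon$ for large $s$. This proves Theorem 3.2. □

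## 8 Appendix

**Lemma 8.1.** *For $0<\beta<1$, the quantities of Section 5.2 satisfy $\beta^2/2\le H_2\le H_1\le\ln2$, $0\le J_1\le H_1$, and (5.5).*

*Proof.* Put $x=\beta^2$ and $\vartheta=\operatorname{artanh}\beta$. We have $H_2=\int_0^\beta\operatorname{artanh}(z)\,dz\ge x/2$. The quantity $\mathbb E\ln(1+\beta\xi)$ increases with the mean of $\xi$ and is at most $\ln2$. The identity $1+\gamma_1\xi=(1+\beta\xi)^2/(1+x)$ gives
$$H_1=J_1+\ln(1+x).$$

Both $J_1$ and $H_2$ are relative entropies in the exponential family with log-partition function $\ln\cosh$. Since $\gamma_1=\tanh(2\vartheta)$, integration by parts yields
$$J_1=\int_0^\vartheta\frac{z\,dz}{\cosh^2(\vartheta+z)},\qquad H_2=\int_0^\vartheta\frac{z\,dz}{\cosh^2z}.$$
As $\cosh(\vartheta+z)\ge\cosh\vartheta\cosh z$, it follows that $0\le J_1\le(1-x)H_2$. Therefore
$$x\ln2\,\Big(1+\frac{J_1}{H_2}\Big)-J_1=x\ln2+\frac{J_1}{H_2}(x\ln2-H_2)\le x\Big(\ln2+(1-x)\big(\ln2-\tfrac12\big)\Big).$$
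The last bracket is the tangent at $x=1$ to the convex function $\ln(1+x)/x=\int_0^1(1+xz)^{-1}dz$. So the right side is at most $\ln(1+x)=H_1-J_1$, which is (5.5). □
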